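# Sharp Limits of Linear and Utility-Independent Dividend Rules in a Classical Collective Risk Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cramér–Lundberg model with exponential claims, the optimal dividend rate is known to be asymptotically linear in the reserves for logarithmic utility and for power utility with rational exponent. We determine how much of this survives for general concave utility. We construct a smooth utility function for which every asymptotically linear rule earns at most the fraction $\rho_*\approx0.7147$ of the optimum, in the lower limit of large reserves. The constant is sharp, and no Markov rule guarantees a larger lower limit for all utility functions at once. A nondecreasing rule guarantees $\rho_*$ exactly when it is asymptotic to the power-utility rule with exponent $\alpha_*\approx0.601$. Without the Markov restriction, the sharp constant is the Hill–Kertz constant $0.745\ldots$. For continuous claim distributions under the net profit condition, we also find the exact order of the guarantee that a linear rule gives over all initial reserves.

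## 1. Introduction

Dividend optimization for an insurer goes back to de Finetti [6] and, for the compound Poisson model, to Gerber [8]. In that model the reserves are
$$R_t=x+\mu t-A_t,\qquad A_t=\sum_{i=1}^{N_t}Y_i. \tag{1}$$
Here $x\ge0$ is the initial reserve, $\mu>0$ is the premium rate, and $N$ is a Poisson process of intensity $\lambda>0$. The claims $Y_i$ are positive, i.i.d. with distribution function $F$, and independent of $N$.

A *strategy* is a nonnegative, progressively measurable, locally integrable dividend rate $d=(d_t)$. It determines
$$D_t=\int_0^td_s\,ds,\qquad X_t=R_t-D_t,\qquad \tau=\inf\{t\ge0:X_t<0\}.$$
Only a claim may cause ruin, and $d_t=0$ for $t\ge\tau$.

A *rule* is a Borel function $c:[0,\infty)\to[0,\infty)$ such that $\dot y=\mu-c(y)$ has exactly one nonnegative solution from each starting point. It defines the Markov strategy $d_t=c(X_t)$ for all initial reserves at once. Under a rule, $X$ killed at $\tau$ is a time-homogeneous Markov process.

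A *utility function* is a continuous, concave, nondecreasing function $U\not\equiv0$ on $[0,\infty)$ with $U(0)=0$. For a discount rate $\beta>0$, put
$$J_U(x;d)=\mathbb E_x\int_0^\tau e^{-\beta t}U(d_t)\,dt,\qquad v_U(x)=\sup_dJ_U(x;d).$$
We call $U$ *regular* if it is $C^\infty$ on $(0,\infty)$, strictly concave and unbounded, with $U'(\infty)=0$. These are the standing assumptions of [3].

This criterion was studied by Hubalek and Schachermayer [11] for Brownian reserves, and by Baran and Palmowski [4] for (1) with bounded rates. For exponential claims, Baran, Constantinescu and Palmowski [3] obtained the asymptotics of the optimal rule as $x\to\infty$:
$$c^*(x)\sim\frac{\beta x}{1-\alpha}\ \text{ for }U(z)=\frac{z^\alpha}{\alpha},\ \alpha\in(0,1)\cap\mathbb Q,\qquad c^*(x)\sim\beta x\ \text{ for }U(z)=\ln(1+z). \tag{2}$$
They propose the asymptotic solution as a substitute for solving the Hamilton–Jacobi–Bellman equation, and they report nearly linear behaviour even for small reserves.

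In discrete-time saving problems, Ma and Toda [15] relate asymptotic linearity to regular variation of $U'$. Linear and affine dividend rules with optimized coefficients were found to perform well for risk-neutral shareholders in [1, 2]. Bounds on the suboptimality of given strategies in a Brownian model appear in [7].

We ask how far (2) can be extended, first to other utility functions and then to all reserves. Define the *efficiency* of a strategy as the fraction of the optimum that it secures whatever the utility function:
$$\mathcal E(x;d)=\inf_U\frac{J_U(x;d)}{v_U(x)}.$$

Section 2 contains preliminary estimates. In Section 3 we give one explicit regular utility function that is worst possible for all asymptotically linear rules (Theorem 1). We then find the best asymptotic efficiency of a rule (Theorem 2) and of an unrestricted strategy (Theorem 3). These results need no assumption on $F$. Section 4 treats arbitrary reserves, for continuous $F$ under the net profit condition. Section 5 lists numerical values. We know of no earlier sharp guarantees of this kind for the dividend problem, and the proofs do not rely on the results of [3, 4].

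Two ideas come from elsewhere. Approximating all concave objectives at once through majorization is the approach of Goel and Meyerson [9], and Lemma 1 is the corresponding standard reduction. The constant in Theorem 3 is that of the i.i.d. prophet inequality [10, 12, 5], and the deterministic calculation in its proof parallels the primal–dual argument of [14]. The main new step is the rigidity argument for Markov rules in Appendix B.

## 2. Value Function

In this section and in the appendices we take $\beta=1$. This is a change of the time unit, which replaces $U$ by $U(\beta\,\cdot)$ and $c$ by $c/\beta$ and preserves all ratios $J_U/v_U$. We write $T$ for an independent exponential time of mean $1$.

For $a\in(0,\infty]$, let $J_a$ and $v_a$ correspond to the utility function $z\wedge a$. Since $D_t\le x+\mu t$,
$$J_a(x;d)=\mathbb E_x\int_0^T(d_t\wedge a)\,dt\le\mathbb E\min(aT,x+\mu T)\le a\wedge(x+\mu). \tag{3}$$
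Every utility function has the representation
$$U(z)=\int_{(0,\infty]}(z\wedge a)\,\nu(da),\qquad \nu((z,\infty])=U'(z+). \tag{4}$$
Note that $0<v_U(x)<\infty$, because $U(z)\le U(1)(1+z)$ and one can always pay at rate $\mu$.

**Lemma 1.** $\mathcal E(x;d)=\inf_{0<a<\infty}J_a(x;d)/v_a(x)$.

*Proof.* The inequality $\le$ is clear. Suppose $J_a\ge\rho v_a$ for all finite $a$. By monotone convergence the same holds for $a=\infty$. Then (4) gives $J_U=\int J_a\,d\nu\ge\rho\int v_a\,d\nu\ge\rho v_U$. ∎

We shall use the following lower bound several times. Let $g\ge0$ be deterministic and nonincreasing, and let $\varepsilon\in(0,1)$ and $M>0$. Suppose that, with probability at least $1-\varepsilon$, we have $d_t\ge(1-\varepsilon)g(t)$ for all $0<t\le M$. Then for every $a$,
$$J_a(x;d)\ge(1-\varepsilon)^2(1-e^{-M})\int_0^\infty e^{-t}(g(t)\wedge a)\,dt. \tag{5}$$
Indeed, by monotonicity the interval $(M,\infty)$ carries at most the fraction $e^{-M}$ of the integral.

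If $\int_0^\infty g\le x$, consider paying $(1-\varepsilon)g(t)$ until the reserves first cease to be positive. This strategy meets the hypothesis of (5) as soon as $\mathbb P(A_M<\varepsilon x)\ge1-\varepsilon$, a condition that does not involve $g$.

**Lemma 2.** *Let $w(x,a)=a(1-e^{-x/a})$ and $w(x,\infty)=x$. As $x\to\infty$, $v_a(x)/w(x,a)\to1$ uniformly in $a\in(0,\infty]$.*

*Proof.* It suffices to treat finite $a$. The lower bound is (5) with $g=a\mathbf 1_{[0,x/a)}$.

For the upper bound put $\varphi(t)=at\wedge x$, so that $w(x,a)=\mathbb E\varphi(T)$. If $T'$ is an independent copy of $T$, subadditivity gives $\mathbb E[T\varphi(T)]=\mathbb E\varphi(T+T')\le2w(x,a)$. By (3),
$$v_a(x)\le\mathbb E[(1+\mu T/x)\varphi(T)]\le(1+2\mu/x)\,w(x,a).\qquad∎$$

The next lemma turns a sequence of caps $a_n$ into a single regular utility function.

**Lemma 3.** *(i) Let $x_n,a_n\to\infty$, and let $\varepsilon_n>0$ be summable, with*
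$$1+\sum_{j<n}\varepsilon_ja_j+x_n\sum_{j>n}\varepsilon_j=o\big(\varepsilon_n(x_n\wedge a_n)\big). \tag{6}$$
*Then $U(z)=\sum_{n\ge1}\varepsilon_nz\,(1+(z/a_n)^n)^{-1/n}$ is regular and, uniformly in $d$,*
$$\frac{J_U(x_n;d)}{v_U(x_n)}-\frac{J_{a_n}(x_n;d)}{v_{a_n}(x_n)}\longrightarrow0.$$

*(ii) For any family $(d^x)$ of strategies, one for each initial reserve, there is a regular $U$ with*
$$\liminf_{x\to\infty}\frac{J_U(x;d^x)}{v_U(x)}=\liminf_{x\to\infty}\mathcal E(x;d^x).$$

*Proof.* (i) The function $\phi_n(z)=z(1+(z/a_n)^n)^{-1/n}$ lies between $2^{-1/n}(z\wedge a_n)$ and $z\wedge a_n$. Its derivative $(1+(z/a_n)^n)^{-1-1/n}$ decreases strictly from $1$ to $0$. It is also holomorphic and bounded by $2|z|$ on the disc $|z|<a_n/2$. Hence $U$ is smooth and strictly concave, with $U'(\infty)=0$. It is unbounded because $\varepsilon_na_n\to\infty$.

By (3), any strategy started from $x_n$ satisfies
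$$2^{-1/n}\varepsilon_nJ_{a_n}\le J_U\le\varepsilon_nJ_{a_n}+\sum_{j<n}\varepsilon_ja_j+(x_n+\mu)\sum_{j>n}\varepsilon_j.$$
Since $w(x,a)\ge(1-e^{-1})(x\wedge a)$, Lemma 2 and (6) give $J_U=\varepsilon_n\big(J_{a_n}+o(v_{a_n}(x_n))\big)$ uniformly in $d$. The claim follows.

(ii) By Lemma 1 there is a sequence of pairs $(x,a)$, with $x\to\infty$, along which $J_a/v_a$ tends to $\liminf\mathcal E$. If $a<\sqrt x$, then
$$J_{\sqrt x}/\sqrt x\le J_a/a\le J_a/v_a.$$
As $v_{\sqrt x}(x)\sim\sqrt x$, we may replace $a$ by $a\vee\sqrt x$ and assume $a\to\infty$.

Put $\varepsilon_1=1$. Given $\varepsilon_n$, choose $(x_n,a_n)$ so far along the sequence that
$$\varepsilon_n(x_n\wedge a_n)\ge n\Big(2+\sum_{j<n}\varepsilon_ja_j\Big),$$
and put $\varepsilon_{n+1}=\frac12\min(\varepsilon_n,1/x_n)$. Then (6) holds, and (i) gives the inequality $\le$. The reverse inequality holds by the definition of $\mathcal E$. ∎

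## 3. Asymptotic Analysis

In this section $\beta,\mu,\lambda$ and $F$ are arbitrary and fixed.

### 3.1. Classical Risk Process (1) and Asymptotically Linear Rules

For $k,u>0$ define
$$\eta_k(u)=\frac1{1-e^{-u}}\int_0^\infty e^{-t}\min(1,kue^{-kt})\,dt,\qquad r(k)=\inf_{u>0}\eta_k(u).$$
Our example is
$$U_0(z)=\sum_{n=1}^\infty\frac z{n!}\left(1+\frac{z^n}{(n!)^{2n}}\right)^{-1/n}.$$

**Theorem 1.** *The utility function $U_0$ is regular, and $U_0(z)=z^{1/2+o(1)}$ as $z\to\infty$. If a rule satisfies $c(x)\sim k\beta x$ with $0<k<\infty$, then*
$$\liminf_{x\to\infty}\frac{J_{U_0}(x;c)}{v_{U_0}(x)}=\lim_{x\to\infty}\mathcal E(x;c)=r(k).$$

See Appendix A for the proof.

### 3.2. Classical Risk Process (1) and General Markov Rules

The function
$$H(k)=\max_{s\ge0}\int_s^{e^s}e^{-y/k}\,dy$$
is continuous and increases strictly from $0$ to $\infty$ on $(0,\infty)$. Define $k_*$ and $\rho_*$ by
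$$H(k_*)=1,\qquad \rho_*=\frac{k_*}{1+k_*}.$$
Numerically, $k_*\approx2.5056$ and $\rho_*\approx0.7147$.

**Theorem 2.** *For every rule $c$ there is a regular utility function $U$ such that*
$$\liminf_{x\to\infty}\frac{J_U(x;c)}{v_U(x)}=\liminf_{x\to\infty}\mathcal E(x;c)\le\rho_*.$$
*If $c$ is nondecreasing, the value $\rho_*$ is attained if and only if $c(x)\sim k_*\beta x$. In particular $r(k)\le\rho_*$, with equality exactly for $k=k_*$.*

**Remark 1.** By Theorems 1 and 2,
$$\min_{U\text{ regular}}\ \sup_{k>0}\ \liminf_{x\to\infty}\frac{J_U(x;c_k)}{v_U(x)}=\rho_*,\qquad\text{where }c_k(x)=k\beta x.$$
Thus, within the class of utility functions of [3], linear rules can lose about $28.5\%$ of the value at arbitrarily large reserves, even when the slope is tuned to $U$. On the other hand, the power-utility rule in (2) with $\alpha_*=1-1/k_*\approx0.601$ asymptotically never loses more. No rule of any shape has a better guarantee.

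**Remark 2.** In [3] attention is restricted to nondecreasing rules. Our results remain true if the supremum defining $v_U$ is restricted in this way. The reason is that the lower bound in Lemma 2 is already achieved by paying a constant rate while the reserves are positive.

See Appendix B for the proof of Theorem 2.

### 3.3. Classical Risk Process (1) and Unrestricted Strategies

The Hill–Kertz constant $\kappa\approx0.745$ is the solution in $(0,1)$ of
$$\int_0^1\frac{dy}{\kappa^{-1}-1+y(1-\ln y)}=1; \tag{7}$$
see [12] or [14, Eq. (1)].

**Theorem 3.** *We have*
$$\lim_{x\to\infty}\ \sup_d\ \mathcal E(x;d)=\kappa.$$
*For every family of strategies $(d^x)$ there is a regular $U$ with $\liminf_{x\to\infty}J_U(x;d^x)/v_U(x)\le\kappa$.*

**Remark 3.** When one policy has to serve all utility functions, the Markov restriction therefore costs exactly $\kappa-\rho_*\approx0.03$. The strategies that approach $\kappa$ follow a deterministic payment schedule proportional to the initial reserve.

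See Appendix C for the proof of Theorem 3.

## 4. Non-asymptotic Analysis

We now ask whether the rules (2) can be used at every level of reserves. Let $\tau_0$ be the ruin time of the process (1) without dividends, and put
$$B_U(x)=\mathbb E_x\int_0^{\tau_0}e^{-\beta t}U(\beta R_t)\,dt.$$

**Theorem 4.** *(i) Let $F$ be continuous and $\mu\ge\lambda\mathbb EY_1$. For every utility function $U$, every $x\ge0$ and every $k>0$,*
$$\frac k{(1+k)(1+2k)}\,B_U(x)\le J_U(x;c_k)\le v_U(x)\le3B_U(x).$$
*In particular, $\mathcal E(x;c_k)\ge\frac1{18}\min(k,1/k)$.*

*(ii) For every $x>0$ and $k>0$ there is a model with exponential claims and $\mu>\lambda\mathbb EY_1$ in which $J_U(x;c_k)\le\frac{44}k\,v_U(x)$ for every utility function $U$.*

**Remark 4.** Since $r(k)\le\eta_k(0+)=k/(1+k)$, the order $\min(k,1/k)$ is exact. We do not claim that the constants $18$ and $44$ are sharp.

In the models of part (i), the logarithmic rule $\beta x$ earns at least $1/18$ of the optimum for all reserves and all utility functions. The power rule $\beta x/(1-\alpha)$ has no guarantee that is uniform in $\alpha$. At any given $x>0$, its worst ratio over these models lies between $(1-\alpha)/18$ and $44(1-\alpha)$, even for its own utility function $z^\alpha/\alpha$.

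See Appendix D for the proof of Theorem 4.

## 5. Numerical Analysis

By Lemma 4 below and its proof, $k_*$ and the maximizer $s_*>1$ in $H(k_*)$ satisfy
$$k=\frac{e^s}s-1,\qquad ke^{-s/k}(1-e^{-s})=1.$$
This gives $s_*\approx1.892$ and $k_*\approx2.5056$. The strict inequality $\rho_*<\kappa$ needs little precision: taking $s=2$ gives $H(2.6)>1.05$, so $\rho_*<13/18<0.73$.

Table 1 shows the asymptotic efficiency of the rules (2). The first two values are exact, and the others are rounded numerical evaluations.

| Rule designed for | $\ln(1+z)$ | $\alpha=0.5$ | $\alpha=\alpha_*$ | $\alpha=0.75$ | $\alpha=0.9$ |
|---|---|---|---|---|---|
| $k$ | $1$ | $2$ | $k_*$ | $4$ | $10$ |
| $r(k)$ | $1/2$ | $2/3$ | $0.715$ | $0.599$ | $0.371$ |

*Table 1. Asymptotic efficiency of linear rules.*

## Appendix A. Proof of Theorem 1

Let $c(x)\sim kx$. Fix $M>0$ and a path of the claims process, and let $\zeta$ be the first time at which $X_t<xe^{-kM}/2$. Before time $M\wedge\zeta$ the reserves lie in $[xe^{-kM}/2,\,x+\mu M]$. Hence, as $x\to\infty$,
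$$\frac{X_t}x=1-k\int_0^t\frac{X_s}x\,ds+o(1)$$
uniformly for $t\le M\wedge\zeta$. Gronwall's lemma gives $X_t/x=e^{-kt}+o(1)$ on the same closed interval. So $\zeta>M$ for large $x$, and $d_t/x\to ke^{-kt}$ uniformly on $[0,M]$, almost surely.

By bounded convergence and Lemma 2, for each $u>0$,
$$\frac{J_{x/u}(x;c)}{v_{x/u}(x)}\longrightarrow\eta_k(u). \tag{8}$$
Thus $\limsup\mathcal E(x;c)\le r(k)$.

For any $\varepsilon$ and $M$, and all large $x$, inequality (5) applies with $g(t)=kxe^{-kt}$. Its integral equals $\eta_k(x/a)w(x,a)\ge r(k)w(x,a)$. Lemmas 1 and 2 now give $\liminf\mathcal E(x;c)\ge r(k)$.

After the change of time unit, $U_0$ is the function of Lemma 3(i) with $a_n=(n!)^2/\beta$ and $\varepsilon_n=\beta/n!$, where $\beta$ is the original discount rate. Fix $u>0$ and take $x_n=ua_n$. The left side of (6) is $O((n-1)!)$, while $\varepsilon_n(x_n\wedge a_n)=(u\wedge1)\,n!$. Therefore $U_0$ is regular and, by (8),
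$$J_{U_0}(x_n;c)/v_{U_0}(x_n)\to\eta_k(u).$$
Since $u$ is arbitrary and $J_{U_0}/v_{U_0}\ge\mathcal E$, the lower limit of this ratio as $x\to\infty$ equals $r(k)$.

Finally, for $(n!)^2\le z\le((n+1)!)^2$,
$$\frac{n!}2\le U_0(z)\le\sum_{j\le n}j!+z\sum_{j>n}\frac1{j!}\le4(n+1)!.$$
Hence $\ln U_0(z)/\ln z\to1/2$. ∎

## Appendix B. Proof of Theorem 2

Throughout, $k=k_*$ and $\rho=\rho_*$. The linear rule is tight at two caps, one infinite and one proportional to $x$. We show that these two constraints force any rule that does as well to pay out in the same way.

**Lemma 4.** *We have $r(\ell)=\ell/(1+\ell)$ for $0<\ell\le k$. There is $h>0$ with $kh>1$ such that $u_*=e^{kh}/k$ satisfies*
$$\rho(1-e^{-u_*})=1-e^{-h}+\frac{e^{-h}}{1+k}. \tag{9}$$

*Proof.* If $\ell u\le1$, then $\eta_\ell(u)=\frac\ell{1+\ell}\cdot\frac u{1-e^{-u}}$, whose infimum is $\ell/(1+\ell)$. If $\ell u=e^s$ with $s\ge0$, the integral defining $\eta_\ell(u)$ equals $1-e^{-s/\ell}+e^{-s/\ell}/(1+\ell)$. Consequently
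$$(1-e^{-u})\Big(\eta_\ell(u)-\frac\ell{1+\ell}\Big)=\frac1{1+\ell}\Big(1-\int_s^{e^s}e^{-y/\ell}\,dy\Big).$$
This is nonnegative for $\ell\le k$, which proves the first claim. For $\ell=k$ it vanishes at a maximizer $s_*$ in $H(k)$, which gives (9) with $h=s_*/k$.

It remains to show that $s_*>1$. The function $s\mapsto\int_s^{e^s}e^{-y/k}dy$ is less than $1$ at $s=0$, so $s_*$ is a positive critical point. The derivative has the sign of $1+k-e^s/s$, which increases strictly on $(0,1]$. If $s_*\le1$, the function would decrease strictly on $(0,s_*)$, contradicting maximality. ∎

**Lemma 5.** *If a rule satisfies $\liminf_{x\to\infty}\mathcal E(x;c)\ge\rho$, then, as $x\to\infty$,*
$$\frac{\mathbb E_xD_t}x\to1-e^{-kt}\quad\text{for all }t\ge0,\qquad\frac{J_\infty(x;c)}x\to\rho.$$

*Proof.* **Step 1: two constraints.** Put $j(x)=J_\infty(x;c)$ and $P_t\varphi(x)=\mathbb E_x[\varphi(X_t);t<\tau]$. Lemma 2 with $a=\infty$ gives $j(x)\ge\rho x-o(x)$. For $a=x/u_*$, Lemma 2 and the Markov property give
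$$\rho a(1-e^{-u_*})-o(x)\le J_a(x;c)\le a(1-e^{-h})+e^{-h}P_hj(x).$$
By (9),
$$P_hj(x)\ge\frac x{(1+k)u_*}-o(x)=\rho e^{-kh}x-o(x).$$
Since $j\ge0$, for each $\varepsilon>0$ there is a constant $C_\varepsilon\ge0$ such that, for all $b\ge0$,
$$j(b)\ge(\rho-\varepsilon)b-C_\varepsilon,\qquad P_hj(b)\ge(\rho e^{-kh}-\varepsilon)b-C_\varepsilon. \tag{10}$$

**Step 2: passage to the limit.** Let $x_n\to\infty$ and $m_n(t)=1-\mathbb E_{x_n}D_t/x_n$. These functions are nonincreasing, and $-\mu t/x_n\le m_n(t)\le1$. By Helly's theorem, a subsequence converges at every $t$ to a nonincreasing function $m:[0,\infty)\to[0,1]$ with $m(0)=1$.

Both before and after ruin,
$$-(A_t\wedge x)\le X_t\mathbf 1_{\{t<\tau\}}-(x-D_t)\le\mu t.$$
As $\mathbb E(A_t\wedge x)=o(x)$, it follows that $\mathbb E_{x_n}[X_t;t<\tau]/x_n\to m(t)$. Define
$$z(t)=\int_0^\infty e^{-s}m(t+s)\,ds,\qquad y(t)=m(t)-z(t).$$
Then $z$ is absolutely continuous and $z'=-y$ almost everywhere. By the Markov property and dominated convergence,
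$$\frac{P_tj(x_n)}{x_n}=\frac1{x_n}\int_0^\infty e^{-s}\,\mathbb E_{x_n}(D_{t+s}-D_t)\,ds\longrightarrow y(t).$$
Apply $P_t$ to (10), evaluate at $x_n$ and divide by $x_n$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain for every $t\ge0$
$$y(t)\ge\rho\,m(t),\qquad y(t+h)\ge\rho e^{-kh}m(t). \tag{11}$$

**Step 3: rigidity.** Since $m\ge y$, the second inequality in (11) gives $m(ih)\ge(\rho e^{-kh})^i$ for $i\in\mathbb N$. Thus $m$ and $z$ are positive and decay at most exponentially.

The first inequality in (11) says that $y\ge kz$, or equivalently $\rho m\ge kz$. So $g=y/z-k$ is nonnegative, and
$$\int_0^tg(s)\,ds=\ln\frac{z(0)}{z(t)}-kt=O(1+t).$$
Dividing the second inequality in (11) by $z(t+h)$ gives
$$k+g(t+h)\ge ke^{-kh}\frac{z(t)}{z(t+h)}=k\exp\Big(\int_t^{t+h}g(s)\,ds\Big).$$
Hence
$$g(t+h)\ge k\int_t^{t+h}g(s)\,ds. \tag{12}$$

Because $kh>1$, we can choose $\theta>0$ with $k(1-e^{-\theta h})/\theta>1$. Multiply (12) by $e^{-\theta(t+h)}$ and integrate over $t\ge0$:
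$$\int_h^\infty e^{-\theta s}g(s)\,ds\ge\int_0^\infty g(s)\Big(k\int_{s\vee h}^{s+h}e^{-\theta t}\,dt\Big)ds.$$
The left side is finite. The weight in parentheses is positive for $0<s<h$, and it strictly exceeds $e^{-\theta s}$ for $s\ge h$. Therefore $g=0$ almost everywhere.

It follows that $m(t)=Ce^{-kt}$ almost everywhere, for some $C\le1$. By monotonicity this holds for all $t>0$. Then $y(h)=\rho Ce^{-kh}$, and the second inequality in (11) at $t=0$ gives $C\ge1$. So $m(t)=e^{-kt}$ and $y(0)=\rho$. The limit does not depend on the subsequence, which proves the lemma. ∎

We now finish the proof of Theorem 2. If $\liminf\mathcal E(x;c)\ge\rho$, then $\mathcal E(x;c)\le J_\infty(x;c)/v_\infty(x)\to\rho$ by Lemmas 5 and 2. Hence $\liminf\mathcal E(x;c)\le\rho$ for every rule, and Lemma 3(ii) supplies the regular $U$. If $c(x)\sim kx$, the value $\rho$ is attained, by Theorem 1 and Lemma 4.

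Conversely, let $c$ be nondecreasing with $\liminf\mathcal E(x;c)=\rho$. Then $D_t\le t\,c(x+\mu t)$, so Lemma 5 gives $\liminf c(x)/x\ge(1-e^{-kt})/t$. Letting $t\to0$ yields $\liminf c(x)/x\ge k$.

For the reverse bound, fix $\varepsilon\in(0,1/2)$ and put $t=\varepsilon/k$. The event $\{A_t\le\varepsilon x\}$ has probability tending to $1$. On it, either $D_t\ge\varepsilon x$, or $X\ge(1-2\varepsilon)x$ throughout $[0,t]$. By Lemma 5,
$$\limsup_{x\to\infty}\ \min\Big(\varepsilon,\frac{t\,c((1-2\varepsilon)x)}x\Big)\le1-e^{-\varepsilon}<\varepsilon.$$
Hence $\limsup c(x)/x\le k/(1-2\varepsilon)$, and we let $\varepsilon\to0$. The statement about $r$ follows by applying the above to linear rules. ∎

## Appendix C. Proof of Theorem 3

Let $\omega(a)=w(1,a)$. Its derivative $\omega'(a)=1-(1+1/a)e^{-1/a}$ decreases strictly from $1$ to $0$. So
$$\vartheta(a)=-\ln(1-\kappa\omega'(a))$$
decreases strictly from $t_0=-\ln(1-\kappa)$ to $0$. Let $\sigma$ be its inverse on $(0,t_0)$, and put $\sigma=0$ on $[t_0,\infty)$. The substitutions $t=\vartheta(1/u)$ and $y=e^{-u}$, together with (7), give
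$$\int_0^\infty\sigma(t)\,dt=\int_0^\infty\frac{e^{-u}\,du}{\kappa^{-1}-1+(1+u)e^{-u}}=1.$$
Moreover, for every $a\in(0,\infty]$,
$$\int_0^\infty e^{-t}(\sigma(t)\wedge a)\,dt=\int_0^a(1-e^{-\vartheta(b)})\,db=\kappa\,\omega(a). \tag{13}$$
Apply (5) with $g=x\sigma$. With Lemmas 1 and 2, this gives $\liminf_{x\to\infty}\sup_d\mathcal E(x;d)\ge\kappa$.

For the upper bound, consider the utility function $V(z)=\int_0^ze^{\vartheta(b)}db$. Its measure $\nu$ in (4) is finite, so $\Omega=\int\omega\,d\nu\in(0,\infty)$. By (13), $\int_0^\infty e^{-t}V(\sigma(t))\,dt=\kappa\Omega$. Since $V'(\sigma(t))=e^{t\wedge t_0}$, concavity gives
$$V(z)\le V(\sigma(t))+e^{t\wedge t_0}(z-\sigma(t)),\qquad z\ge0,\ t>0.$$
Every strategy satisfies
$$\int_0^\infty e^{-(t-t_0)^+}d_t\,dt=\int_0^\infty e^{-s}D_{t_0+s}\,ds\le x+\mu(1+t_0).$$
Combining the last two displays, we get on every path
$$\int_0^\infty e^{-t}V(d_t/x)\,dt\le\kappa\Omega+\frac{\mu(1+t_0)}x.$$
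By (4) and Lemma 2, the expectation of the left side is
$$\frac1x\int J_{ax}(x;d)\,\nu(da)\ge\frac{\mathcal E(x;d)}x\int v_{ax}(x)\,\nu(da)=\mathcal E(x;d)\,(\Omega+o(1)),$$
where the error does not depend on $d$. Thus $\limsup_{x\to\infty}\sup_d\mathcal E(x;d)\le\kappa$. The last assertion of the theorem follows from Lemma 3(ii). ∎

## Appendix D. Proof of Theorem 4

**Part (i).** By (4) and monotone convergence, it suffices to take $U(z)=z\wedge a$ with $a<\infty$. We write $B_a$ for the corresponding $B_U$.

Let $q>0$, and let $\phi\ge0$ be continuous and nondecreasing, with at most linear growth. Put
$$g(x)=G_q\phi(x):=\mathbb E_x\int_0^{\tau_0}e^{-qt}\phi(R_t)\,dt.$$
This function is nondecreasing and has at most linear growth. Conditioning on the first claim, and using the continuity of $F$, shows that $g\in C^1[0,\infty)$ and
$$\mu g'(x)+\lambda\int_0^xg(x-y)\,dF(y)-(\lambda+q)g(x)=-\phi(x).$$
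Since $X_t\le x+\mu t$, Dynkin's formula gives, for every strategy,
$$g(x)=\mathbb E_x\int_0^\tau e^{-t}\big[\phi(X_t)-(q-1)g(X_t)+d_t\,g'(X_t)\big]\,dt. \tag{14}$$

We also use the Wiener–Hopf factorization [13, Section 6.5.2]. Let $L_t=R_t-x$, and let $T_q$ be an independent exponential time of rate $q$. Then
$$I_q=-\inf_{t\le T_q}L_t\qquad\text{and}\qquad S_q=L_{T_q}+I_q$$
are independent, and $S_q$ is exponential with rate $\Phi(q)$. Here $\Phi$ is the inverse of the Laplace exponent of $L$, and it is concave with $\Phi(0)=0$. Thus
$$qG_q\phi(x)=\mathbb E[\phi(x-I_q+S_q);\,I_q\le x]. \tag{15}$$
Write $p_q(x)=\mathbb P(I_q\le x)=1-\mathbb E_xe^{-q\tau_0}=qG_q1(x)$.

**Lemma 6.** *The function $p_q(x)/x$ is nonincreasing on $(0,\infty)$.*

*Proof.* Let $0<x<y$. By the net profit condition, $R^+$ is a submartingale. Stopping it on leaving $[0,y)$ shows that $R$ reaches $y$ before ruin with probability at least $x/y$. The strong Markov property then gives $p_q(x)\ge(x/y)p_q(y)$. ∎

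**Lemma 7.** *The function $f(x)=\mathbb E_x[R_T;T<\tau_0]$ satisfies $f'\ge1/e$.*

*Proof.* We have $f=G_1\phi$ for $\phi(z)=z$. Also $f(x)=\mathbb E_xR^+_{T\wedge\tau_0}\ge x$, by the submartingale property.

Fix $b\ge0$, start from $b$, and use the barrier strategy $d_t=\mu\mathbf 1_{\{X_t=b\}}$. Whenever $D$ crosses a level, $X$ equals $b$. By the strong Markov property and the lack of memory of $T$, the variable $D_T$ is therefore exponential, with some mean $\ell\in(0,\infty)$. Formula (14) gives
$$f'(b)\,\ell=\mathbb E_b\big[R_T\mathbf 1_{\{T<\tau_0\}}-X_T\mathbf 1_{\{T<\tau\}}\big].$$
The variable in brackets is nonnegative. With probability $1/e$, the process $D$ crosses the level $\ell$ before $T\wedge\tau$. At that moment $R=b+\ell$, and $X$ never exceeds $b$. On this event the conditional expectation of the bracket is thus at least $f(b+\ell)-b\ge\ell$. Hence $f'(b)\ell\ge\ell/e$. ∎

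*Lower bound.* Take $q=1+k$, $\phi(z)=kz\wedge a$, $g=G_q\phi$ and $p=p_q$. The function $\chi(z)=\mathbb E\phi(z+S_q)$ is $C^1$, with $\chi'(z)=k\,\mathbb P(k(z+S_q)<a)$. In particular $0\le z\chi'(z)\le\phi(z)$. By (15),
$$qg(x)=\chi(0)p(x)+\int_0^x\chi'(z)p(x-z)\,dz.$$
Differentiate, multiply by $x$, and split $x=(x-z)+z$ in the integral:
$$\begin{aligned}qxg'(x)={}&\Big[\chi(0)xp'(x)+\int_0^x\chi'(z)(x-z)p'(x-z)\,dz\Big]\\&+\Big[x\chi'(x)p(0)+\int_0^xz\chi'(z)p'(x-z)\,dz\Big].\end{aligned}$$
By Lemma 6, $yp'(y)\le p(y)$, so the first bracket is at most $qg(x)$. The second is at most $\phi(x)p(x)\le\phi(x)$. Therefore $xg'\le g+\phi/q$. Formula (14) with $d_t=kX_t$ now gives $g(x)\le(1+k/q)J_a(x;c_k)$, that is,
$$J_a(x;c_k)\ge\frac{qg(x)}{1+2k}.$$

The variable $I_q$ is stochastically smaller than $I_1$. Since $\Phi(q)\le q\Phi(1)$, the variable $S_q$ is stochastically larger than $S_1/q$. With $Z=x-I_1+S_1$, formula (15) and independence give
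$$qg(x)\ge\mathbb E[\phi(Z/q);I_1\le x]\ge\frac kq\,\mathbb E[Z\wedge a;I_1\le x]=\frac k{1+k}B_a(x).$$
This proves the lower bound.

*Upper bound.* By (14) and Lemma 7, every strategy satisfies $J_\infty(x;d)\le ef(x)$. Also $J_a(x;d)\le a\,p_1(x)$, because $\tau\le\tau_0$. Let $\widetilde{\mathbb E}$ denote expectation given $I_1\le x$, and put $\bar z=\widetilde{\mathbb E}Z=f(x)/p_1(x)$. Then
$$v_a(x)\le p_1(x)\,(a\wedge e\bar z),\qquad B_a(x)=p_1(x)\,\widetilde{\mathbb E}(Z\wedge a).$$
The function $a\mapsto\widetilde{\mathbb E}(Z\wedge a)$ is concave and nondecreasing, and it vanishes at $0$. It therefore suffices to show $\widetilde{\mathbb E}(Z\wedge e\bar z)\ge e\bar z/3$.

Let $s=\mathbb ES_1$. By Lemma 6,
$$\bar z=s+\frac1{p_1(x)}\int_0^xp_1(y)\,dy\ge s+\frac x2.$$
Hence $e\bar z\ge x+es$. Since $Z\le x+S_1$,
$$\widetilde{\mathbb E}(Z\wedge e\bar z)\ge\bar z-\mathbb E(S_1-es)^+=\bar z-se^{-e}\ge(1-e^{-e})\bar z.$$
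As $1-e^{-e}>0.93>e/3$, we obtain $v_a\le3B_a$. The bound on $\mathcal E$ follows from $(1+k)(1+2k)\le6\max(1,k^2)$.

**Part (ii).** Take $\mu=kx$, $\lambda=k/2$, and exponential claims of mean $x$. Under $c_k$ the reserves never exceed $x$, so every claim larger than $x$ causes ruin. Such claims arrive at rate $k/(2e)$. Hence $J_U(x;c_k)\le2e\,U(kx)/k$.

Paying at the constant rate $kx/4$ instead leaves a premium rate of $3kx/4$. By the classical formula for exponential claims, the ruin probability is then $\frac23e^{-1/3}<\frac12$. So
$$v_U(x)\ge\tfrac12U(kx/4)\ge\tfrac18U(kx).$$
The ratio is at most $16e/k<44/k$. ∎
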